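# A Doob-type theorem for approximate Bayesian computation without identifiability, and the kernels for which it holds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a parameter is not identifiable, approximate Bayesian computation (ABC) is known to concentrate near the equivalence set of the generative parameter. We ask whether it distributes its mass over this set as the exact posterior does. The generative parameter is drawn from the prior, and the data may be dependent. The discrepancy is any pseudometric that converges to a separable limit distinguishing different data laws.

For $q$-dimensional models with a Lipschitz limiting discrepancy, we characterize the nonincreasing kernels for which the ABC and exact posterior probabilities of each fixed Borel set always merge, in probability and uniformly over vanishing thresholds. The kernel $(1+v)^{-s}$ qualifies precisely when $s\ge q$. No rate need link the threshold, the sample size and the number of simulations, provided that the total weight of the simulations diverges.

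Compactly supported, Gaussian and exponential kernels never qualify. For each of them there is an infinitely smooth one-parameter model in which, with prior probability as close to one as desired, the exact posterior converges to the generative parameter while Wasserstein ABC converges to another point along a sequence of thresholds. Accept/reject ABC regains the Bayesian limit under a simple data-driven threshold rule. Almost sure versions of the convergence results hold for qualifying kernels under further conditions on the sampling error.

*Some key words*: Approximate Bayesian computation; Doob's theorem; Kernel choice; Maximal inequality; Non-identifiable; Threshold selection

## 1. INTRODUCTION

Approximate Bayesian computation (ABC) replaces the evaluation of a likelihood by a comparison between observed and simulated data; see Marin et al. (2012) and Sisson et al. (2018). Simulators are often too complicated for identifiability to be checked, and in inverse problems it is often known to fail.

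Our setting is as follows. Let $\mathbb T$ and $\mathbb X$ be Borel subsets of Polish spaces, let $\Pi$ be a prior on $\mathbb T$, and let $(P_\theta)_{\theta\in\mathbb T}$ be a Borel family of laws on $\mathbb X^{\mathbb N}$. Write $M(\mathrm d\theta,\mathrm d\mathbf y)=\Pi(\mathrm d\theta)P_\theta(\mathrm d\mathbf y)$. The *generative parameter* and the data form a pair $(\theta_0,\mathbf X_\infty)$ with law $M$. The simulations $(\theta_j,\mathbf Y_{\infty,j})$, $j\ge1$, are independent copies of this pair. A subscript $n$ selects the first $n$ terms of a sequence. The symbols $\mathrm P$ and $\mathrm E$ refer to the joint law, so $\theta_0$ is random, as in Doob (1949). The exact posterior is $\Pi(\cdot\mid\mathbf X_n)$.

A *kernel* is a nonincreasing, right-continuous function $W:[0,\infty)\to[0,1]$ with $W(0)=1$ and $W(v)\to0$ as $v\to\infty$. The *accept/reject kernel* is $W(v)=[\![v<1]\!]$, where $[\![\cdot]\!]$ denotes an indicator. Let $M_m$ be the empirical measure of the first $m$ simulations, and put $M_\infty=M$. Given a *discrepancy* $D$ on $\mathbb X^n$ and a *threshold* $\epsilon>0$, define

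$$
\mathcal C_\epsilon=\int W\{D(\mathbf X_n,\mathbf y_n)/\epsilon\}\,\mathrm dM_m,\qquad
\langle g\rangle_\epsilon=\frac1{\mathcal C_\epsilon}\int g(\theta,\mathbf y_n)\,W\{D(\mathbf X_n,\mathbf y_n)/\epsilon\}\,\mathrm dM_m. \tag{1}
$$

When $\mathcal C_\epsilon>0$, the *ABC posterior measure* is $\Pi_{\epsilon,n}(\mathbb A)=\langle[\![\theta\in\mathbb A]\!]\rangle_\epsilon$. For finite $m$ it is the weighted sample that the algorithm returns. For $m=\infty$ it is the pseudo-posterior of Nguyen et al. (2023).

Those authors assume that $D(\mathbf X_n,\mathbf Y_n)$ tends to a limit $D_\infty(\theta_0,\theta)$, without any rate. Under a continuity condition they show that, for fixed $\epsilon$, the pseudo-posterior converges to

$$
\Pi_\epsilon(\mathrm d\theta)\propto W\{D_\infty(\theta_0,\theta)/\epsilon\}\,\Pi(\mathrm d\theta). \tag{2}
$$

For compactly supported kernels they deduce concentration near the *equivalence set* $\Theta_0=\{\theta:D_\infty(\theta_0,\theta)=0\}$.

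Two questions remain. The first, which they point out, is whether $\epsilon$ can tend to zero with $n$. The second is whether the limit on $\Theta_0$ is the right one. If a sound source can only be placed on a pair of hyperbolas, for example, the inference consists of the distribution along those curves, and concentration says nothing about it.

We show that the answers depend on the tail of the kernel. Section 2 bounds the difference between the ABC and exact posteriors in terms of three observable quantities. Section 3 gives the main result, a necessary and sufficient condition for a kernel to produce the Bayesian limit at all vanishing thresholds in finite-dimensional models. Sections 4–6 treat almost sure convergence, examples and threshold selection. Proofs are in the Appendix.

## 2. AN ERROR BOUND FOR ABC POSTERIOR MEASURES

Make the following assumptions.

**A1** For each $n$, $D$ is a Borel pseudometric on $\mathbb X^n$. There is a separable Borel pseudometric $D_\infty$ on $\mathbb T$ such that $D(\mathbf X_n,\mathbf Y_n)\to D_\infty(\theta_0,\theta)$ in probability, for all fixed $\theta_0,\theta$ and independent $\mathbf X_\infty\sim P_{\theta_0}$ and $\mathbf Y_\infty\sim P_\theta$.

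**A2** If $D_\infty(\theta_0,\theta)=0$, then $P_{\theta_0}=P_\theta$.

Let $\Pi_0$ be the regular conditional distribution of the parameter under $\Pi$, given its equivalence set, evaluated at $\Theta_0$. It is constructed in the Appendix. Define

$$
N_\epsilon=m\,\mathcal C_\epsilon,\qquad \bar D_\epsilon=\langle D(\mathbf X_n,\cdot)\wedge1\rangle_\epsilon,\qquad R_\epsilon=\frac{\mathcal C_{2\epsilon}+1/m}{\mathcal C_\epsilon},
$$

with $1/\infty=0$ and $\infty\cdot0=0$. These are the total weight, the weighted mean of the truncated discrepancy, and the *doubling ratio*. For the accept/reject kernel, $N_\epsilon$ is the number of acceptances, $\bar D_\epsilon\le\epsilon$, and $R_\epsilon$ is essentially the factor by which the number of acceptances grows when the threshold is doubled.

**THEOREM 1.** *Assume A1 and A2, and let $\mathbb A\subset\mathbb T$ be Borel. Then (i) $\Pi(\mathbb A\mid\mathbf X_n)\to\Pi_0(\mathbb A)$ almost surely. Further, (ii) for every $\eta>0$ there are $L,n_0<\infty$ such that, for all $n\ge n_0$ and $m\le\infty$, with probability at least $1-\eta$,*

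$$
\left|\Pi_{\epsilon,n}(\mathbb A)-\Pi(\mathbb A\mid\mathbf X_n)\right|\le\eta R_\epsilon+L\left(\bar D_\epsilon+N_\epsilon^{-1}\right) \tag{3}
$$

*simultaneously for all kernels and all thresholds with $\mathcal C_\epsilon>0$.*

Assumption A1 asks for a weak law of large numbers and the triangle inequality. The latter holds for norm distances between summaries, Wasserstein distances and integral probability metrics. A power of a pseudometric, such as the energy statistic, is handled by absorbing the power into the kernel. Assumption A2 says that the lack of identification belongs to the model and is not created by the discrepancy. No independence, smoothness or domination is assumed.

Part (i) is the classical description of a posterior without identifiability (Doob, 1949; Poirier, 1998). Part (ii) shows that ABC has the same limit whenever $\bar D_\epsilon\to0$ and $N_\epsilon\to\infty$ in probability and $R_\epsilon$ is bounded in probability. The kernel and the threshold may be chosen after seeing the data and the simulations. The first two requirements are familiar. Theorem 3 shows that the third cannot be omitted.

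*Remark 1.* The underlying inequality also gives a non-asymptotic concentration bound. Suppose that

$$
|D(\mathbf x_n,\mathbf y_n)-D_\infty(\theta_0,\theta)|\le\Delta_n(\theta_0,\mathbf x_n)+\Delta_n(\theta,\mathbf y_n) \tag{4}
$$

for Borel functions $\Delta_n\ge0$, such as the distance between an empirical measure and its target. By Lemma 1 and Markov's inequality, with probability at least $1-2\eta$,

$$
\langle D_\infty(\theta_0,\cdot)\rangle_\epsilon\le\langle D(\mathbf X_n,\cdot)\rangle_\epsilon+(1+R_\epsilon)\,\mathrm E\{\Delta_n(\theta_0,\mathbf X_n)\}/\eta
$$

for all kernels and thresholds. This needs neither a prior mass condition nor a tail bound.

## 3. KERNELS THAT ARE EXACT AT ALL THRESHOLDS

We now add a condition of finite dimension.

**A3** For $\Pi$-almost every $\theta_0$, $\ \liminf_{r\downarrow0}r^{-q}\,\Pi\{\theta:D_\infty(\theta_0,\theta)<r\}>0$.

If $\mathbb T\subset\mathbb R^q$ and $D_\infty$ is locally Lipschitz, then A3 holds for every prior. Indeed, the derivative of Lebesgue measure with respect to $\Pi$ is finite $\Pi$-almost everywhere (Mattila, 1995, Thm. 2.12).

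Call a kernel *exact in dimension $q$* if, for every model, prior and discrepancy satisfying A1–A3, every Borel set $\mathbb A$, and all sequences $\epsilon_n\to0$, $\nu_n\to\infty$ and $m=m_n\le\infty$,

$$
\sup\Big\{\left|\Pi_{\epsilon,n}(\mathbb A)-\Pi(\mathbb A\mid\mathbf X_n)\right|:\ 0<\epsilon\le\epsilon_n,\ N_\epsilon\ge\nu_n\Big\}\longrightarrow0 \tag{5}
$$

in probability. An empty supremum is zero, and outer probability is used where needed. Consider the following conditions on the kernel.

**B1** There is a $K<\infty$ such that $W(v)\le K\,W(2v)$ for all $v\ge0$.

**B2** The kernel is positive, and

$$
\Lambda(\rho)=\liminf_{v\to\infty}\int_\rho^1u^{q-1}\frac{W(uv)}{W(v)}\,\mathrm du\longrightarrow\infty\quad\text{as }\rho\downarrow0 .
$$

**THEOREM 2.** *Let $q\in\mathbb N$. A kernel is exact in dimension $q$ if and only if it satisfies B1 and B2. If it does not, then (5) already fails with $m=\infty$, independent and identically distributed (IID) data with smooth densities, a uniform prior on a compact convex subset of $\mathbb R^q$, and a Lipschitz $D_\infty$.*

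Condition B1 prevents the tail of the kernel from being too light, and B2 prevents it from being too heavy. The kernels

$$
W(v)=(1+v)^{-s}\quad\text{and}\quad W(v)=(1+v^2)^{-s/2}
$$

satisfy B1 with $K=2^s$. They have $\Lambda(\rho)=\int_\rho^1u^{q-1-s}\,\mathrm du$, so they are exact precisely when $s\ge q$. The accept/reject, Epanechnikov, triweight, exponential and Gaussian kernels all violate B1.

For an exact kernel and $m=\infty$, statement (5) places no lower bound on the threshold, which may lie far below the sampling error of the discrepancy. The proof of sufficiency works for every real $q>0$. It therefore covers $\alpha$-Hölder models on $\mathbb R^q$, with $q/\alpha$ in place of $q$.

The necessity of B1 holds in a strong form. For $\mathbb X=[0,1]$, call $D$ a *norm discrepancy* if it is the distance between empirical measures given by $\|\mu\|=\sup_{g\in\mathcal G}|\int g\,\mathrm d\mu|$. Here $\mathcal G$ is a countable class of Borel functions bounded by one, which separates probability measures and is a Glivenko–Cantelli class for each of them. Examples are the 1-Wasserstein distance, the Kolmogorov–Smirnov distance, and the maximum mean discrepancy of a continuous characteristic reproducing kernel bounded by one.

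**THEOREM 3.** *Let $W$ violate B1, let $D$ be a norm discrepancy, and let $\delta\in(0,1)$. There exist an IID model on $\mathbb T=\mathbb X=[0,1]$ with uniform prior and a jointly $C^\infty$ density $\mathrm p(x\mid\theta)\in[1/2,3/2]$, a compact set $\mathbb F$ with $\Pi(\mathbb F)>1-\delta$, and thresholds $\epsilon_k\to0$, with the following properties. For each $\theta_0\in\mathbb F$, the set $\Theta_0=\{\theta_0,\theta_0'\}$ has exactly two points. Almost surely on $\{\theta_0\in\mathbb F\}$, with $m=\infty$:*

*(i) the exact posterior converges weakly to the point mass at $\theta_0$;*

*(ii) for every $\lambda>0$, $\ \lim_{k\to\infty}\limsup_{n\to\infty}\Pi_{\epsilon_k,n}\{\theta:|\theta-\theta_0'|>\lambda\}=0$;*

*(iii) the conclusion of (ii) also holds for the rule that accepts the closest fraction $\alpha$ of the simulations, with ties broken at random, as $\alpha\to0$ through a set $\mathbb S$ of logarithmic density one.*

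Logarithmic density one means that $\int_{\mathbb S\cap[r,1]}\alpha^{-1}\,\mathrm d\alpha\sim\log(1/r)$ as $r\downarrow0$. In this model ABC concentrates on $\Theta_0$, as the existing theory predicts, but at the point that the exact posterior rules out. The error persists with unlimited data and simulations.

*Remark 2.* Suppose that $D$ is the Euclidean distance between summaries of a fixed dimension. Besicovitch's covering theorem can then replace the covering argument in Lemma 1, and $R_\epsilon$ in (3) can be replaced by $1+N_\epsilon^{-1}$. Thus the failure in Theorem 3 does not arise with such summaries.

*Remark 3.* Assumption A3 cannot simply be dropped. Preiss (1981) constructed a Gaussian measure $\gamma$ on a Hilbert space and a Borel set $\mathbb A$ with $\gamma(\mathbb A)<1$ whose relative measure in shrinking balls tends to one almost everywhere. Take $\Pi=\gamma$, $X_i=\theta_0$ and the Hilbert distance. Each $\Pi_\epsilon$ is a mixture of the prior conditioned on balls centred at $\theta_0$. If it concentrates at $\theta_0$, then $\Pi_\epsilon(\mathbb A)\to1$, even for almost every $\theta_0\notin\mathbb A$.

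## 4. CONCENTRATION AND ALMOST SURE CONVERGENCE

Take $m=\infty$ and $\epsilon_n\to0$, and consider two conditions on the sampling error.

**C1** For every fixed $\theta\in\mathbb T$ and $\eta>0$, $\ \sum_n\mathrm P\{|D(\mathbf X_n,\mathbf Y_n)-D_\infty(\theta_0,\theta)|>\eta\}<\infty$, where $\mathbf Y_\infty\sim P_\theta$.

**C2** Inequality (4) holds, $\Delta_n(\theta_0,\mathbf X_n)=O(\epsilon_n)$ almost surely, and $\sup_{n,\theta}\int\{\Delta_n(\theta,\mathbf y_n)/\epsilon_n\}^s\,\mathrm dP_\theta<\infty$ for $s=\log_2K$.

**THEOREM 4.** *Assume A1, A3, B1 and B2. Then (i) for every $\lambda>0$,*

$$
\sup_{0<\epsilon\le\epsilon_n}\Pi_{\epsilon,n}\{\theta:D_\infty(\theta_0,\theta)>\lambda\}\longrightarrow0
$$

*in probability, and almost surely under C1. Further, (ii) under A2 and C2, $\Pi_{\epsilon_n,n}$ almost surely converges weakly to $\Pi_0$.*

By Fubini's theorem, the almost sure statements hold $P_{\theta_0}$-almost surely for $\Pi$-almost every fixed $\theta_0$. Nguyen et al. (2023) assume that small values of $D_\infty(\theta_0,\theta)$ force $\theta$ to be near $\Theta_0$. Under that assumption, Part (i) gives consistency with vanishing thresholds, of the kind raised in their discussion. It does not require A2.

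For IID data and the three examples of norm discrepancies above, the mean of $\Delta_n$ is $O(n^{-1/2})$, uniformly in $\theta$. The bounded differences inequality then gives C1, and gives C2 whenever $\epsilon_n\ge(n^{-1}\log n)^{1/2}$.

*Remark 4.* Almost sure convergence in A1 cannot replace C1. Let $\theta_0$ be uniform on $(0,1)$ and $X_i=\theta_0$. Put $D=|S_n(x_1)-S_n(y_1)|$, where $S_n(x)=x$ for $x>1/n$, and $S_n(x)=x+\sum_{j<n}1/j$ modulo one otherwise. Almost every $\theta_0$ lies inside the arc $S_n((0,1/n))$ for infinitely many $n$. For all large such $n$, a kernel satisfying B2 with $q=1$ gives $\Pi_{\epsilon,n}((0,1/n])\to1/2$ as $\epsilon\to0$.

## 5. ILLUSTRATIVE EXAMPLES

### 5.1. *Sound source localization*

Let $X_i=g(\theta_0)+E_i$, where $g$ is a real Borel function and the errors are IID with a finite mean. Let $D$ be the sample 1-Wasserstein distance. Then A1 and A2 hold with $D_\infty(\theta_0,\theta)=|g(\theta_0)-g(\theta)|$. Since $g(\theta)$ is scalar, A3 holds with $q=1$, whatever the dimension of $\theta$. The Cauchy kernel $(1+v^2)^{-1}$ therefore satisfies (5).

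Suppose that $g$ is Lipschitz with an almost everywhere nonzero gradient, and that the prior has density $\pi$. By the coarea formula, $\Pi_0$ has density proportional to $\pi/\|\nabla g\|_2$ with respect to surface measure on $\Theta_0$.

In the binaural example of Forbes et al. (2022) and Nguyen et al. (2023), $g(\theta)=|\,\|\theta-\mu_1\|_2-\|\theta-\mu_2\|_2\,|$ for microphones at $\mu_1,\mu_2\in\mathbb R^2$. Here $\|\nabla g\|_2=2\sin(\psi/2)$, where $\psi(\theta)$ is the angle that the microphones subtend at $\theta$. The common limit of ABC and the exact posterior has density proportional to $\pi/\sin(\psi/2)$ along the hyperbolas.

### 5.2. *Ergodic sequences without mixing conditions*

Let $\mathbb X$ be finite and let each $P_\theta$ be stationary and ergodic. Write $\hat P_{\mathbf x,l}$ for the empirical law of the blocks of length $l$ in $\mathbf x_n$, and put

$$
D(\mathbf x_n,\mathbf y_n)=\sum_{l=1}^n2^{-l}\,\|\hat P_{\mathbf x,l}-\hat P_{\mathbf y,l}\|_1 .
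$$

The ergodic theorem gives A1, and A2 holds because the block laws determine $P_\theta$. Theorem 1 thus applies to every such simulator and every prior, although no general convergence rate is available.

For a finite hidden Markov model with positive transition probabilities, the law of an $l$-block is locally Lipschitz in the transition and emission probabilities, with constant $O(l)$. Hence A3 holds with $q$ equal to the number of parameters. Theorem 2 then applies without any analysis of label switching or other redundancies.

## 6. NUMERICAL CHOICE OF THE THRESHOLD

The results suggest two modifications of the usual algorithm. One keeps the quantile threshold and uses an exact kernel. The other keeps the accept/reject kernel and selects a threshold with a bounded doubling ratio.

**Algorithm 1.** Accept/reject ABC with a doubling rule.

> **Input:** data $\mathbf X_n$, integers $m\ge\nu\ge1$, and a constant $K>2^q$.
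>
> Simulate $(\theta_j,\mathbf Y_{n,j})$ and compute $D_j=D(\mathbf X_n,\mathbf Y_{n,j})$ for $j\le m$. Write $N_\epsilon=\#\{j:D_j<\epsilon\}$.
>
> Let $\hat\epsilon$ be the smallest $\epsilon\in\{1,1/2,\dots,2^{-n}\}$ with $N_\epsilon\ge\nu$ and $N_{2\epsilon}\le KN_\epsilon$. If there is none, put $\hat\epsilon=\infty$.
>
> **Output:** the $\theta_j$ with $D_j<\hat\epsilon$.

**COROLLARY 1.** *Assume A1–A3, and let $\nu=\nu_n$ and $m=m_n$ be integers with $\nu_n\to\infty$ and $m_n/\nu_n\to\infty$. Then $\Pi_{\hat\epsilon,n}(\mathbb A)-\Pi(\mathbb A\mid\mathbf X_n)\to0$ in probability, for each Borel set $\mathbb A$, in both of the following cases: (i) $W$ satisfies B1 and B2, and $\hat\epsilon$ is $1/n$ plus the $\nu_n$th smallest discrepancy; (ii) $W$ is the accept/reject kernel, and $\hat\epsilon$ is given by Algorithm 1.*

The number of simulations may grow arbitrarily slowly or quickly with $n$. Neither rule requires knowledge of the convergence rate of the discrepancy.

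## 7. DISCUSSION

Our starting point is the fixed-threshold theory of Jiang et al. (2018), Miller & Dunson (2019) and Nguyen et al. (2023, 2025). Farahi et al. (2026a,b) also prove concentration on identified sets for related pseudo-posteriors. For vanishing thresholds, Bernton et al. (2019), Legramanti et al. (2025) and Nguyen (2026) obtain contraction rates from concentration inequalities, with thresholds tied to the sampling error. Frazier et al. (2018) and Li & Fearnhead (2018) obtain limiting shapes from central limit theorems for identifying summaries. To our knowledge, none of these works determines whether the limit on a nontrivial equivalence set agrees with the exact posterior, or gives a necessary condition on the kernel.

Several of our tools are borrowed. The maximal function with a dilated ball in its denominator is due to Nazarov et al. (1998), and the dilation factor two appears in Sawano (2005). Differentiation along doubling balls is used by Tolsa (2001) and Hytönen (2010). Combining exchangeability with a covering lemma follows Stone (1977), and the link between ABC and nearest neighbours is developed by Biau et al. (2015). Polynomial kernels appear in Euclidean regression in Greblicki et al. (1984) and Devroye et al. (1998).

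The tree behind Theorem 3 adapts the counterexamples of Preiss (1979) and Kontorovich et al. (2017); see also Cérou & Guyader (2006). Our construction realizes it inside a smooth one-parameter model, for any norm discrepancy and any kernel that violates B1. In infinite dimensions, Wang et al. (2026) characterize the Gaussian measures for which ball averages differentiate. Györfi & Weiss (2021) obtain universal consistency in separable metric spaces through Voronoi partitions, which in ABC would require discrepancies between pairs of simulations.

The results have several limits. They concern well-specified models and generative parameters typical for the prior, so they do not address singular points of prior measure zero. They compare probabilities of fixed sets and say nothing about the local shape of the posterior across $\Theta_0$. The constants $L$ and $n_0$ in Theorem 1 are not explicit. Discrepancies that are not powers of pseudometrics, such as Kullback–Leibler estimators, are not covered. Finally, the model in Theorem 3 is not analytic, and we do not claim that light-tailed kernels fail in familiar parametric families.

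## APPENDIX

### *Technical results*

Every kernel is the survival function of a random variable $U\in(0,\infty)$. Writing $\mathrm E_U$ for expectation over $U$ alone, we have

$$
W(d/\epsilon)=\mathrm E_U[\![d<\epsilon U]\!]. \tag{6}
$$

**LEMMA 1.** *Let $Z_0,Z_1,\dots$ be IID with law $M$ on a measurable space, and let $d$ be a jointly measurable pseudometric on that space. Define $\mathcal C_\epsilon$, $\langle\cdot\rangle_\epsilon$ and $R_\epsilon$ as before, with $d(Z_0,\cdot)$ in place of $D(\mathbf X_n,\cdot)$. For every $m\le\infty$ and integrable $g\ge0$, there is a random variable $g^*$ such that*

$$
\mathrm P(g^*>t)\le\mathrm E\{g(Z_0)\}/t\quad(t>0),
$$

*and $\langle g\rangle_\epsilon\le R_\epsilon\,g^*$ for all kernels and all thresholds with $\mathcal C_\epsilon>0$.*

*Proof.* First let $m<\infty$. For $0\le i\le m$, put $B(i,r)=\{0\le j\le m:d(Z_i,Z_j)<r\}$ and

$$
G_{m,i}=\sup_{r>0}\frac{\sum_{j\in B(i,r)}g(Z_j)}{\#B(i,2r)}.
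$$

For each $i$ with $G_{m,i}>t$, choose a radius $r_i$ at which the ratio exceeds $t$. Among these indices select one with the largest radius, discard all those in $B(i,2r_i)$, and repeat until none remain.

If $i'$ is selected after $i$, then $d(Z_i,Z_{i'})\ge2r_i\ge r_i+r_{i'}$. The selected sets $B(i,r_i)$ are therefore disjoint, and

$$
\#\{i:G_{m,i}>t\}\le\sum_{i\text{ selected}}\#B(i,2r_i)\le t^{-1}\sum_{j=0}^mg(Z_j).
$$

Taking expectations and using exchangeability gives the probability bound for $g^*=G_{m,0}$.

For $m=\infty$, let $g^*$ be the supremum over rational $r>0$ of

$$
\int g\,[\![d(Z_0,\cdot)<r]\!]\,\mathrm dM\Big/M\{d(Z_0,\cdot)<2r\},
$$

with $0/0=0$. The strong law, applied conditionally on $Z_0$, gives $g^*\le\liminf_mG_{m,0}$ almost surely. Fatou's lemma gives the probability bound.

In both cases, for every $r>0$,

$$
\int g\,[\![d(Z_0,\cdot)<r]\!]\,\mathrm dM_m\le g^*\left[M_m\{d(Z_0,\cdot)<2r\}+1/m\right],
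$$

where left-continuity in $r$ is used when $m=\infty$. Put $r=\epsilon U$, apply (6), and divide by $\mathcal C_\epsilon$. ∎

Under A1, fix a $D_\infty$-dense sequence $(\tau_j)$ in $\mathbb T$ and define

$$
b_j(\theta)=D_\infty(\theta,\tau_j)\wedge1,\qquad b_{n,j}(\mathbf x_n)=\int\{D(\mathbf x_n,\mathbf y_n)\wedge1\}\,P_{\tau_j}(\mathrm d\mathbf y).
$$

The triangle inequality and bounded convergence give

$$
|b_{n,j}(\mathbf x_n)-b_{n,j}(\mathbf y_n)|\le D(\mathbf x_n,\mathbf y_n)\wedge1,\qquad \mathrm E|b_{n,j}(\mathbf X_n)-b_j(\theta_0)|\to0. \tag{7}
$$

The fibres of $b=(b_j)_{j\ge1}$ are exactly the equivalence sets. We define $\Pi_0$ as the regular conditional distribution of $\theta\sim\Pi$ given $b(\theta)=b(\theta_0)$. It is almost surely carried by $\Theta_0$.

**LEMMA 2.** *Assume A1 and A2, and write $f(\theta_0)=\Pi_0(\mathbb A)$ for a Borel set $\mathbb A$.*

*(i) For each Borel set $\mathbb C\subset\mathbb X^{\mathbb N}$, the map $\theta\mapsto P_\theta(\mathbb C)$ is $\sigma(b)$-measurable. Moreover, $\Pi(\mathbb A\mid\mathbf X_n)=\mathrm E\{f(\theta_0)\mid\mathbf X_n\}$.*

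*(ii) For each $\zeta>0$ there are $L<\infty$ and functions $\phi:\mathbb T\to[0,1]$ and $\phi_n:\mathbb X^n\to[0,1]$, which are $L$-Lipschitz for $D_\infty\wedge1$ and $D\wedge1$ respectively, such that $\mathrm E|\phi(\theta_0)-f(\theta_0)|\le\zeta$ and, for all large $n$, $\mathrm E|\phi_n(\mathbf X_n)-\Pi(\mathbb A\mid\mathbf X_n)|\le\zeta$.*

*Proof.* Suppose that a Borel subset of $\mathbb T$ is a union of fibres of $b$. Its image and the image of its complement are disjoint analytic sets. By Lusin's separation theorem (Kechris, 1995, Thm. 14.7), some Borel set contains the first image and avoids the second. The original set therefore belongs to $\sigma(b)$.

By A2, this applies to the level sets of $\theta\mapsto P_\theta(\mathbb C)$. Consequently $\int_{\mathbb A}P_\theta(\mathbb C)\,\mathrm d\Pi=\int f(\theta)P_\theta(\mathbb C)\,\mathrm d\Pi$, which proves (i).

By martingale convergence and the density of Lipschitz functions in $L_1$, there are $J\in\mathbb N$ and a function $\Phi:[0,1]^J\to[0,1]$, Lipschitz for the maximum norm, such that $\phi=\Phi(b_1,\dots,b_J)$ is within $\zeta/2$ of $f$ in $L_1(\Pi)$. Put $\phi_n=\Phi(b_{n,1},\dots,b_{n,J})$. The Lipschitz properties follow from the triangle inequality and (7). Also by (7), $\mathrm E|\phi_n(\mathbf X_n)-f(\theta_0)|\le\zeta$ for large $n$. Part (i) and Jensen's inequality complete the proof. ∎

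**LEMMA 3.** *Assume A1 and A3, and let $m=m_n\to\infty$, with $m=\infty$ allowed. Put $F_n(r)=M_m\{D(\mathbf X_n,\cdot)<r\}$.*

*(i) There is an almost surely positive $c=c(\theta_0)$ such that $\mathrm P\{F_n(r)\ge cr^q\}\to1$ for each $r\in(0,1]$.*

*(ii) Under B2, $\sup_{\epsilon\le\epsilon_n}\bar D_\epsilon\to0$ in probability whenever $\epsilon_n\to0$. The convergence is almost sure if $m=\infty$ and C1 holds.*

*(iii) Under B2, $\int\{D_\infty(\theta_0,\cdot)\wedge1\}\,\mathrm d\Pi_\epsilon\to0$ almost surely as $\epsilon\to0$.*

*Proof.* By A3 and monotonicity, choose $c$ so that $\Pi\{D_\infty(\theta_0,\cdot)<r/2\}\ge2cr^q$ for all $r\le1$. We have

$$
F_n(r)\ge M_m\{D_\infty<r/2\}-M_m\{|D-D_\infty|\ge r/2\}.
$$

The first term converges in probability to $\Pi\{D_\infty<r/2\}$. The second has expectation tending to zero by A1. This proves (i). If $m=\infty$ and C1 holds, the second term tends to zero almost surely, by the Borel–Cantelli lemma, Fubini's theorem and bounded convergence. The bound in (i) then holds for all large $n$, almost surely.

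Fix $\lambda,\rho\in(0,1)$. Suppose that the bound in (i) holds at the finitely many powers of two in $[\rho\lambda/2,1]$. Then $F_n(r)\ge c(r/2)^q$ on $[\rho\lambda,1]$, and so, for every $r>0$,

$$
F_n(r)\ge cq(\lambda/2)^q\int_\rho^1u^{q-1}[\![u\lambda<r]\!]\,\mathrm du .
$$

By (6), $\mathcal C_\epsilon=\mathrm E_UF_n(\epsilon U)$. Simulations with $D\ge\lambda$ have weight at most $W(v)$, where $v=\lambda/\epsilon$. Hence

$$
\bar D_\epsilon\le\lambda+\frac{W(v)}{\mathcal C_\epsilon}\le\lambda+\left\{cq(\lambda/2)^q\int_\rho^1u^{q-1}\frac{W(uv)}{W(v)}\,\mathrm du\right\}^{-1}.
$$

The supremum of the right-hand side over $\epsilon\le\epsilon_n$ tends to $\lambda+\{cq(\lambda/2)^q\Lambda(\rho)\}^{-1}$. Letting $\rho\downarrow0$ and then $\lambda\downarrow0$ proves (ii). The same calculation with $\Pi\{D_\infty(\theta_0,\cdot)<r\}$ in place of $F_n(r)$ proves (iii). ∎

### *Proofs of main results*

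#### *Proof of Theorem 1*

By (7), $b(\theta_0)$ is almost surely a measurable function of $\mathbf X_\infty$, and hence so is $f(\theta_0)$. Part (i) follows from Lemma 2(i) and Lévy's martingale theorem.

For Part (ii), put $\zeta=\eta/3$ and $g_n(\mathbf y_n)=\Pi(\mathbb A\mid\mathbf X_n=\mathbf y_n)$. Lemma 2(ii) provides $L$, $n_0$ and $\phi_n$ with $\mathrm E|\phi_n-g_n|(\mathbf X_n)\le\zeta^2$ for $n\ge n_0$. The left-hand side of (3) is at most

$$
\left|\langle[\![\theta\in\mathbb A]\!]-g_n\rangle_\epsilon\right|+\langle|g_n-\phi_n|\rangle_\epsilon+\langle|\phi_n-\phi_n(\mathbf X_n)|\rangle_\epsilon+|\phi_n-g_n|(\mathbf X_n). \tag{8}
$$

By Lemma 1, the second term is at most $\zeta R_\epsilon$ outside an event of probability at most $\zeta$. The third is at most $L\bar D_\epsilon$. By Markov's inequality, the fourth is at most $\zeta$ outside an event of probability at most $\zeta$.

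When $m=\infty$, the first term is zero by the definition of $g_n$. When $m<\infty$, condition on $\mathbf X_n$ and all the $\mathbf Y_{n,j}$. The variables $\xi_j=[\![\theta_j\in\mathbb A]\!]-g_n(\mathbf Y_{n,j})$ are then independent and centred, and each lies in an interval of length one. Order them by increasing $D_j=D(\mathbf X_n,\mathbf Y_{n,j})$, breaking ties by index, and let $S_l$ be the sum of the first $l$. Hoeffding's inequality gives

$$
\mathrm P\left(|S_l|>\zeta l+L\text{ for some }l\right)\le2\sum_{l\ge1}e^{-2\zeta^2l-4\zeta L}\le\zeta^{-2}e^{-4\zeta L}.
$$

Increase $L$ so that this is at most $\zeta$. Outside this event, for every $r>0$,

$$
\Big|\sum_j\xi_j[\![D_j<r]\!]\Big|\le\zeta\,\#\{j:D_j<r\}+L.
$$

By (6), the first term of (8) is then at most $\zeta+L/N_\epsilon$.

None of the three exceptional events depends on the kernel or the threshold. Since $R_\epsilon\ge1$, adding the four bounds gives (3). ∎

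#### *Proof of Theorem 2*

*Sufficiency.* Since $N_\epsilon\le m_n$, the supremum in (5) is empty unless $m_n\ge\nu_n$. We may therefore assume that $m_n\to\infty$. For the thresholds in (5), B1 gives $R_\epsilon\le K+1/\nu_n$, and $N_\epsilon^{-1}\le1/\nu_n$. By Lemma 3(ii), $\bar D_\epsilon\to0$ uniformly over these thresholds, in probability. As $\eta$ is arbitrary, (3) implies (5).

*Necessity of B1.* Use the model of Theorem 3, which is proved below, and append $q-1$ uniform coordinates that do not affect the data. Assumptions A1–A3 hold. Let $\mathbb A$ be the set on which the first coordinate lies in the interval $J_\varnothing$ of that proof.

On $\{\theta_0\in\mathbb F\}$ we have $\Pi(\mathbb A\mid\mathbf X_n)\to0$. If $k(n)\to\infty$ slowly enough, then (10) below shows that $\Pi_{\epsilon_{k(n)},n}(\mathbb A)\to1$ in probability on the same event. Thus (5) fails.

*Necessity of B2.* Suppose that B1 holds, so that $W>0$, and that B2 fails. As $\Lambda$ is monotone, it is bounded. Put $\rho_n=1/(n+2)$. There are $C<\infty$ and $v_n\ge n$ such that

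$$
\int_{\rho_n}^1u^{q-1}W(uv_n)\,\mathrm du\le C\,W(v_n).
$$

Let $\Pi$ be uniform on a ball $\mathbb T\subset\mathbb R^q$ of radius $1/4$, and let the data be IID $\mathrm N(\theta,I_q)$. Take $\epsilon_n=1/v_n$ and

$$
D(\mathbf x_n,\mathbf y_n)=\max\left\{\|\bar x_n-\bar y_n\|_2,\ 2\rho_n[\![\mathbf x_n\ne\mathbf y_n]\!]\right\}.
$$

Then A1–A3 hold with $D_\infty(\theta_0,\theta)=\|\theta_0-\theta\|_2$.

Put $G_n(z)=W\{v_n\max(\|z\|_2,2\rho_n)\}/W(v_n)$. This function is at least one on the unit ball and at most one outside it. Since

$$
\int_{\rho_n}^{2\rho_n}u^{q-1}W(uv_n)\,\mathrm du\ge\frac{(2\rho_n)^q}{2q}\,W(2\rho_nv_n),
$$

polar coordinates show that the integral of $G_n$ over the unit ball is bounded uniformly in $n$.

The density of $\Pi_{\epsilon_n,n}$ is proportional to $\ell_n(\theta)=\int G_n(\bar X_n-\bar y_n)\,\mathrm dP_\theta$. By translation invariance and Fubini's theorem, $\int_{\mathbb T}\ell_n(\theta)\,\mathrm d\theta$ is bounded uniformly in $n$. By the law of large numbers, almost surely $\liminf_n\ell_n(\theta)\ge1$ for every $\theta\in\mathbb T$.

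Fatou's lemma now gives $\liminf_n\Pi_{\epsilon_n,n}(\mathbb A)\ge c\,\Pi(\mathbb A)$ for a constant $c>0$. If $\mathbb A$ is a half-ball, then $\Pi(\mathbb A\mid\mathbf X_n)\to0$ with probability $1/2$. Thus (5) fails. ∎

#### *Proof of Theorem 3*

The densities will lie along a tree, which the parameter traverses twice. The first traversal spends most of its time at the ends of infinite branches. The second spends its time at the vertices and on the edges.

*Step 1: constants.* If $W(1.1v)\ge cW(v)$ held for all $v$ and some $c>0$, eight iterations would give B1. Hence, with $a_k=\delta4^{-k}$, there are $v_k>0$ such that

$$
W(v_k)>0,\qquad W(1.1v_k)\le a_kW(v_k)/k .
$$

Choose integers $\beta_k\ge2^{k^2}/\{a_kW(v_k)\}$. Put $Q_0=1$ and $Q_k=\beta_1\cdots\beta_k$, and choose $t_k\ge1.1v_k$ with $W(t_k)\le1/Q_k$.

Identify a function $u$ with the measure $u(x)\,\mathrm dx$, so that $\|u\|\le\sup|u|$. The smooth functions with integral zero and compact support in $(2^{-k},2^{1-k})$ form an infinite-dimensional normed space. By the theorem of Dvoretzky (1961), it has subspaces of every finite dimension on which the norm is within a factor $1.05$ of a Euclidean norm. As $\sqrt2/1.05>4/3$, it contains $u_{k,1},\dots,u_{k,\beta_k}$ with

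$$
\|u_{k,i}\|=1,\qquad\|u_{k,i}-u_{k,j}\|\ge4/3\quad(i\ne j).
$$

*Step 2: intervals.* Consider words $w=w_1\cdots w_k$ with $1\le w_l\le\beta_l$. Start from $I_\varnothing=[0,1-\delta/2]$ and $J_\varnothing=[1-\delta/2,1]$. For each word $w$ of length $k-1$, proceed as follows.

* Divide $I_w$ into $\beta_k$ equal cells. Let $I_{wi}$ be the closed concentric subinterval of the $i$th cell with relative length $1-1/\beta_k$.
* Divide the left half of $J_w$ into $\beta_k$ equal cells. Let $J_{wi}$ be the closed middle half of the $i$th cell.
* Let $H_w$ be the right half of $J_w$.

Then $\Pi(I_w)\le1/Q_{k-1}$ and $\Pi(H_w)=a_k/Q_{k-1}$. Put $\mathbb F=\bigcap_k\bigcup_{|w|=k}I_w$ and $\mathbb F'=\bigcap_k\bigcup_{|w|=k}J_w$. We have

$$
\Pi(\mathbb F)=(1-\delta/2)\prod_k(1-1/\beta_k)>1-\delta,\qquad\Pi(\mathbb F')=0 .
$$

*Step 3: the model.* Let $\chi_{wi}:\mathbb T\to[0,1]$ be smooth, equal to one exactly on $I_{wi}\cup J_{wi}$, and supported in the interiors of the two corresponding cells. Define

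$$
h_k(\theta)=\sum_{|w|=k-1}\sum_{i\le\beta_k}\chi_{wi}(\theta)\,u_{k,i},\qquad \mathrm p(\cdot\mid\theta)=1+\sum_{k\ge1}r_kh_k(\theta),\qquad r_k=\frac{v_k\epsilon_k}{1.05}.
$$

At most one term of $h_k(\theta)$ is nonzero, so $\|h_k(\theta)\|\le1$.

For $|w|=k-1$, put $\Gamma_w(\theta)=\|\sum_{l<k}r_l\{h_l(\theta)-u_{l,w_l}\}\|$. Different levels have disjoint supports in $x$, so $\Gamma_w(\theta)=0$ forces $h_l(\theta)=u_{l,w_l}$ for all $l<k$. Since the $u_{l,i}$ are distinct unit vectors,

$$
\Gamma_w(\theta)=0\iff\theta\in I_w\cup J_w. \tag{9}
$$

The function $\Gamma_w$ does not involve $\epsilon_k$. With $r_0=1$, we can therefore choose $\epsilon_k\in(0,1/k]$ recursively, so small that:

* $r_k\le r_{k-1}/25$;
* all partial derivatives of $r_kh_k$ in $(x,\theta)$, of orders zero to $k$, are bounded by $2^{-k-1}$;
* for each $w$ of length $k-1$, the set $O_w=\{\theta\notin I_w\cup J_w:\Gamma_w(\theta)\le(t_k+2v_k)\epsilon_k\}$ has measure at most $1/Q_k$.

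The last requirement can be met by (9). The resulting $\mathrm p$ is a jointly smooth density with values in $[1/2,3/2]$. Assumptions A1 and A2 hold with $D_\infty(\theta_0,\theta)=\|\mathrm p(\cdot\mid\theta_0)-\mathrm p(\cdot\mid\theta)\|$, which is Lipschitz, and the convergence in A1 is almost sure.

*Step 4: the exact posterior.* Each $\theta_0\in\mathbb F$ has an address $\omega_1\omega_2\cdots$ with $\theta_0\in I_{\omega_1\cdots\omega_k}$ for all $k$. Let $\theta_0'$ be the point of $\mathbb F'$ with the same address. By (9), $\Theta_0=\{\theta_0,\theta_0'\}$.

Since $\mathrm E\,\Pi_0(\mathbb F')=\Pi(\mathbb F')=0$, the measure $\Pi_0$ is the point mass at $\theta_0$ for almost every $\theta_0\in\mathbb F$. Applying Theorem 1(i) to intervals with rational endpoints proves Part (i).

*Step 5: the ABC posterior.* Fix $\theta_0\in\mathbb F$, and let $w=\omega_1\cdots\omega_{k-1}$. Since $\sum_{l>k}r_l\le r_k/24$, the following bounds hold.

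* If $\theta\in H_w$, then $D_\infty(\theta_0,\theta)\le25r_k/24<v_k\epsilon_k$.
* If $\theta\in I_{wi}$ with $i\ne\omega_k$, then $D_\infty(\theta_0,\theta)\ge(4/3-1/12)r_k>1.1v_k\epsilon_k$.
* If $\theta\notin I_w\cup J_w\cup O_w$, then $D_\infty(\theta_0,\theta)\ge\Gamma_w(\theta)-25r_k/12>t_k\epsilon_k$.

The remaining points outside $J_w$ lie in $I_{w\omega_k}$, in $I_w\setminus\bigcup_iI_{wi}$, or in $O_w$. They have total measure at most $3/Q_k$.

As $W$ is monotone and the comparisons with $\epsilon_k$ are strict, Fatou's lemma gives, almost surely, $\liminf_n\mathcal C_{\epsilon_k}\ge a_kW(v_k)/Q_{k-1}$ and

$$
\limsup_{n\to\infty}\Pi_{\epsilon_k,n}(\mathbb T\setminus J_w)\le\frac{3/Q_k+W(1.1v_k)/Q_{k-1}+W(t_k)}{a_kW(v_k)/Q_{k-1}}\le\frac5k. \tag{10}
$$

The intervals $J_w$ shrink to $\theta_0'$, which proves Part (ii).

For Part (iii), let $\mathbb S=\bigcup_k[k/Q_k,\,a_k/Q_{k-1})$, and take $\alpha$ in the $k$th interval. Then $\alpha<\Pi(H_w)$, so for large $n$ every accepted simulation has $D<v_k\epsilon_k$. By the bounds above, the limit superior of the posterior mass outside $J_w$ is at most $3/(\alpha Q_k)\le3/k$.

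Finally, let $r\in[1/Q_k,1/Q_{k-1}]$. The logarithmic length of $[r,1]\setminus\mathbb S$ is at most $\sum_{l\le k}\log(l/a_l)=O(k^2)$, while $\log(1/r)\ge\sum_{l<k}l^2\log2$. Hence $\mathbb S$ has logarithmic density one. ∎

#### *Proof of Theorem 4*

For Part (i), put $e_{n,j}(\theta,\mathbf y_n)=|b_{n,j}(\mathbf y_n)-b_j(\theta)|$. Since $D_\infty(\theta_0,\theta)\wedge1\le b_j(\theta_0)+b_j(\theta)$, (7) gives

$$
\langle D_\infty(\theta_0,\cdot)\wedge1\rangle_\epsilon\le2b_j(\theta_0)+e_{n,j}(\theta_0,\mathbf X_n)+\bar D_\epsilon+\langle e_{n,j}\rangle_\epsilon. \tag{11}
$$

Here $R_\epsilon\le K$. For each $j$, the last three terms tend to zero in probability, uniformly in $\epsilon\le\epsilon_n$, by (7) and Lemmas 1 and 3. Also $\min_{j\le J}b_j(\theta_0)\downarrow0$ as $J\to\infty$. Markov's inequality for $\Pi_{\epsilon,n}$ gives the convergence in probability.

Under C1, Jensen's inequality gives $\sum_n\mathrm E(e_{n,j}-\eta)_+<\infty$ for every $\eta>0$. By Lemma 1,

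$$
\sup_\epsilon\langle e_{n,j}\rangle_\epsilon\le\eta+K\{(e_{n,j}-\eta)_+\}^*.
$$

The Borel–Cantelli lemma and Lemma 3(ii) then show that the last three terms of (11) tend to zero almost surely, uniformly in $\epsilon\le\epsilon_n$. This completes Part (i).

For Part (ii), fix $\mathbb A$ and let $f$ be as in Lemma 2. Choose functions $\phi^{(i)}$, $L_i$-Lipschitz for $D_\infty\wedge1$, that are within $4^{-i}$ of $f$ in $L_1(\Pi)$. Lemma 1, applied on $(\mathbb T,\Pi,D_\infty)$, gives

$$
\int|f-f(\theta_0)|\,\mathrm d\Pi_\epsilon\le K|f-\phi^{(i)}|^*+L_i\int\{D_\infty(\theta_0,\cdot)\wedge1\}\,\mathrm d\Pi_\epsilon+|f-\phi^{(i)}|(\theta_0).
$$

The middle term vanishes as $\epsilon\to0$, by Lemma 3(iii). The other two vanish almost surely as $i\to\infty$, by the Borel–Cantelli lemma. Thus, almost surely,

$$
\int|f-f(\theta_0)|\,\mathrm d\Pi_\epsilon\longrightarrow0\quad(\epsilon\to0). \tag{12}
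$$

Iterating B1 gives $W(v)\le Kt^sW(tv)$ for $t\ge1$. For $a,d\ge0$ it follows that

$$
W(a)\le\frac{W(a\vee1)}{W(1)}\le\frac K{W(1)}(1+d)^s\,W(a+d).
$$

By (4), the ratio of $W(D/\epsilon_n)$ to $W(D_\infty/\epsilon_n)$, and also its reciprocal, is therefore at most

$$
\frac K{W(1)}\left\{1+\Delta_n(\theta_0,\mathbf X_n)/\epsilon_n\right\}^s\left\{1+\Delta_n(\theta,\mathbf y_n)/\epsilon_n\right\}^s .
$$

Integrate over $\mathbf y\sim P_\theta$, using Jensen's inequality for the lower bound. By C2, there is an almost surely finite $K'$ such that $\Pi_{\epsilon_n,n}\le K'\,\Pi_{\epsilon_n}$ for all $n$.

By Lemma 2(i), the density of $\Pi_{\epsilon_n,n}$ with respect to $\Pi$ is $\sigma(b)$-measurable. Hence $\Pi_{\epsilon_n,n}(\mathbb A)=\int f\,\mathrm d\Pi_{\epsilon_n,n}$, and (12) gives $\Pi_{\epsilon_n,n}(\mathbb A)\to\Pi_0(\mathbb A)$ almost surely. Apply this to all finite unions of sets from a countable base of $\mathbb T$. The portmanteau theorem gives almost sure weak convergence. ∎

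#### *Proof of Corollary 1*

In case (i), $N_{\hat\epsilon}\ge\nu_nW(1)\to\infty$. Lemma 3(i) and $\nu_n/m_n\to0$ give $\hat\epsilon\to0$ in probability. There is thus a deterministic sequence $\epsilon_n\to0$ with $\mathrm P(\hat\epsilon>\epsilon_n)\to0$, and Theorem 2 applies.

In case (ii), fix $i_0\in\mathbb N$ and $c_0>0$. Since $K>2^q$, there is an $i_1>i_0$ with $c_02^{-qi_1}>K^{-(i_1-i_0)}$. On $\{c(\theta_0)\ge c_0\}$, Lemma 3(i) gives

$$
N_{2^{-i_1}}\ge c_02^{-qi_1}m_n\ge\nu_n
$$

outside an event of vanishing probability. If $N_{2\epsilon}>KN_\epsilon$ held for every $\epsilon=2^{-i}$ with $i_0<i\le i_1$, we would have $N_{2^{-i_1}}<K^{-(i_1-i_0)}m_n$, a contradiction. Hence $\hat\epsilon\le2^{-i_0}$ once $n\ge i_1$.

As $c_0$ and $i_0$ are arbitrary, $\hat\epsilon\to0$ in probability. When $\hat\epsilon$ is finite, $R_{\hat\epsilon}\le K+1$, $\bar D_{\hat\epsilon}\le\hat\epsilon$ and $N_{\hat\epsilon}\ge\nu_n$. The result follows from (3). ∎
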